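# Competitive Pricing under the Nested Logit Model with Price Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study competing firms whose customers choose according to the nested logit model, when each price must lie between a floor and a ceiling. In one variant, the firms set prices only. In the other, they also select their assortments. Price bounds are known to destroy the unimodality of a seller's problem, and we ask whether they also destroy equilibrium. In the two level model with dissimilarity parameters in $(0,1]$, they do not. Both variants have a pure strategy Nash equilibrium for any assignment of products to firms, any positive price sensitivities and any finite nonnegative bounds, and one equilibrium is best for all firms at once. For any $\rho>0$, we show how to compute strategies from which no firm can gain more than a factor of $1+\rho$. If each firm sells in a single nest with a single price sensitivity $\beta$, then the first variant has a unique equilibrium whenever the floors are at most $9/\beta$, and the constant 9 cannot be increased. Lastly, with three levels, floors alone can leave the game without any pure strategy equilibrium.

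## 1 Introduction

Sellers are rarely free to charge whatever they like. Regulators impose ceilings and minimum prices, suppliers restrict resale prices, and managers confine prices to ranges that customers accept. Sellers also have rivals, often in several product categories at once. To predict the effect of price bounds in such a market, one fits a choice model, frequently the nested logit model, and computes an equilibrium among the sellers. This exercise presumes that an equilibrium exists.

There is reason to doubt this presumption. Rayfield et al. (2015) show that, once prices are bounded, the scalar function that a single seller maximizes in each nest can have several peaks, even when all products have the same price sensitivity. First order conditions then fail to identify best responses, and best responses can jump. In this paper, we ask whether competition with price bounds nevertheless has an equilibrium, how to find one, and how high the floors can be before it stops being unique. We work with competitive versions of both variants in Rayfield et al. (2015). In the first variant, assortments are fixed and each firm chooses its prices. In the second variant, each firm chooses its assortment as well.

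**Main Results and Contributions.** Our main result, Theorem 4, is that a pure strategy equilibrium always exists in the two level model with dissimilarity parameters in $(0,1]$. A firm may sell in many nests, and a nest may be shared by many firms. The result covers both variants and allows further restrictions, such as finite price menus or cardinality limits, provided that each restriction involves one firm in one nest. We need each product to have a single owner and never to be sold below cost.

The proof does not try to restore unimodality. Instead, we show that best responses can jump in only one direction. If the rivals raise their total preference weights in the nests, then a firm responds by raising its own weight in every nest. We thereby obtain an equilibrium that is best for all firms and another that is best for the customers. In the first variant, we also show that lowering ceilings cannot help any firm or hurt the customers in either of these two equilibria.

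The same monotonicity yields an approximation method for both variants. With $K$ firms, $m$ nests and at most $n$ products for each firm in each nest, we find strategies from which no firm can gain more than a factor of $1+\rho$ by solving $O(K^2mT)$ linear programs with $O(mT)$ constraints. Here, $T=O(1+n\log(n\sigma)/\log(1+\rho))$ and $\sigma$ measures the spread of the bounds.

We then identify two limits. The first concerns uniqueness in the first variant, when each firm sells in one nest and its products share a price sensitivity $\beta$. Whatever the ceilings, the equilibrium is unique if no floor exceeds $9/\beta$. For any constant larger than 9, there is an instance with three equilibria. The second concerns the depth of the model. We give a three level instance, with a common price sensitivity and no ceilings, that has no pure strategy equilibrium.

**Related Literature.** Rayfield et al. (2015) give approximation methods for a single seller with price bounds, and Pham and Mai (2026) give a global optimization method that also handles coupled price constraints. We borrow the fixed point representation and the linear program of the former paper, both of which have counterparts for assortment problems in Davis et al. (2014). Li and Huh (2011) and Gallego and Wang (2014) study price competition without bounds, where each firm controls its own nest. Nocke and Schutz (2018) analyze multiproduct firms through market share aggregates, and the accounting of shares in our uniqueness proof follows their approach.

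Three papers are closest to our existence result.

- Garrido (2024) establishes existence and constructs extreme equilibria under nested demand with arbitrary ownership. He works with unconstrained prices, in a setting where first order conditions are sufficient.
- Besbes and Sauré (2016) study assortment and price competition under the multinomial logit model. When the firms have exclusive products, they obtain a Pareto dominant equilibrium by ordering assortments by total attraction. We take the idea of this ordering from them.
- Nocke and Schutz (2024) obtain existence from potential functions. In our game, such a function is available when every nest has one owner or every firm stays in one nest, but we know of none when ownership cuts across the nests.

To our knowledge, no earlier result gives existence when ownership cuts across the nests and best responses are not characterized by first order conditions. Our passage from monotone best responses to extreme equilibria is standard; see Topkis (1979) and Milgrom and Shannon (1994). The new step is to establish the monotonicity.

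**Organization.** Section 2 formulates the game and Section 3 characterizes best responses. Section 4 proves existence and Section 5 gives the approximation method. Section 6 derives the threshold for uniqueness. Section 7 treats three levels and Section 8 concludes. Appendix A contains two deferred proofs.

## 2 Problem Formulation

We index the firms by $F=\{1,\dots,K\}$ and the nests by $M=\{1,\dots,m\}$. Each product belongs to one firm and one nest. We use $N_{fi}$ for the possibly empty set of products of firm $f$ in nest $i$, and we let $n=\max_{f,i}|N_{fi}|$.

The price $p_j$ of product $j$ lies in $[l_j,u_j]$, where $0\le l_j\le u_j<\infty$ and $u_j>0$. Its preference weight is $w_j=\exp(\alpha_j-\beta_jp_j)$ with $\beta_j>0$, and we write $[L_j,U_j]$ for the range of this weight. If there are unit costs and no floor is below cost, then we can read prices and bounds as markups and absorb the costs into $\alpha_j$.

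Firm $f$ offers a set $S_{fi}\subset N_{fi}$ in nest $i$. In the first variant, $S_{fi}=N_{fi}$. In the second variant, the firm chooses $S_{fi}$. Nest $i$ has a dissimilarity parameter $\gamma_i\in(0,1]$ and a constant no purchase weight $w_{i0}\ge0$. We define

$$y_{fi}=\sum_{j\in S_{fi}}w_j,\qquad g_{fi}=\sum_{j\in S_{fi}}p_jw_j,\qquad W_i=w_{i0}+\sum_{f\in F}y_{fi},\qquad H=1+\sum_{i\in M}W_i^{\gamma_i}.$$

A customer selects nest $i$ with probability $Q_i=W_i^{\gamma_i}/H$, and then buys product $j$ in this nest with probability $w_j/W_i$. Thus, the expected revenue of firm $f$ is

$$\Pi_f=\frac1H\sum_{i\in M}W_i^{\gamma_i-1}\,g_{fi},\tag{1}$$

where a term with $W_i=0$ is zero. We measure customer welfare by $\log H$, which is the expected maximum utility up to a constant. An *equilibrium* is a pure strategy Nash equilibrium. A *$(1+\rho)$-equilibrium* is a profile of pure strategies from which no firm can increase its revenue by more than a factor of $1+\rho$.

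The revenues depend on the decisions of firm $f$ in nest $i$ only through the pair $(y_{fi},g_{fi})$. We call this pair an *action* and call $y_{fi}$ its *weight*. More generally, we say that a game with revenues (1) is *separable* if firm $f$ picks its actions, independently across the nests, from nonempty compact sets

$$\mathcal A_{fi}\subset\{(y,g):y\ge0,\ 0\le g\le\bar u\,y\},$$

where $\bar u>0$ is a constant. Both variants are separable. They remain so under any closed restriction on the prices and assortment of one firm in one nest that leaves a feasible choice. Since $W_i^{\gamma_i-1}g_{fi}\le\bar u\,W_i^{\gamma_i}$, the revenues in a separable game are continuous in the actions.

## 3 Fixed Point Representation

In this section, we describe the best responses of one firm. Firm $f$ sees its rivals only through the vector $\boldsymbol c=(c_1,\dots,c_m)$, where $c_i=w_{i0}+\sum_{f'\ne f}y_{f'i}$. We use $Z_f(\boldsymbol c)$ for its largest attainable revenue, and we define

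$$\phi_i(y,g;c,z)=(y+c)^{\gamma_i-1}g-z\,(y+c)^{\gamma_i},$$

which we take to be zero when $y+c=0$. The next proposition adapts the representation in Rayfield et al. (2015).

**Proposition 1 (Fixed Point Representation).** *In a separable game, $Z_f(\boldsymbol c)$ is nonnegative and nonincreasing in $\boldsymbol c$, and it is the unique solution of*

$$z=\sum_{i\in M}\ \max_{(y,g)\in\mathcal A_{fi}}\phi_i(y,g;c_i,z).\tag{2}$$

*The best responses of firm $f$ are exactly the choices that attain every maximum in (2) at $z=Z_f(\boldsymbol c)$.*

*Proof.* For fixed actions of firm $f$, the numerator in (1) is nonnegative and nonincreasing in $\boldsymbol c$, and the denominator is increasing. This gives the first claim. Next, we have $\sum_i\phi_i(y_{fi},g_{fi};c_i,z)-z=H\,(\Pi_f-z)$. At $z=Z_f(\boldsymbol c)$, this expression is at most zero, with equality exactly at the best responses. The actions in different nests are chosen independently, so (2) and the last claim follow. The solution is unique because the right side of (2) is nonincreasing in $z$. □

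In the first variant, we also use the following necessary condition.

**Lemma 2 (Prices in a Best Response).** *In the first variant, every best response of firm $f$ satisfies*

$$p_j=\min\{\max\{\lambda_{fi}+1/\beta_j,\ l_j\},\ u_j\}\quad\forall\,j\in N_{fi},\qquad\text{where }\ \lambda_{fi}=\gamma_i\,\Pi_f+(1-\gamma_i)\frac{g_{fi}}{W_i}.\tag{3}$$

*Consider two best responses, possibly to different rival decisions. If the first has a weakly smaller weight in nest $i$, then it has weakly higher prices for all products in $N_{fi}$.*

*Proof.* Differentiating (1) gives $\partial\Pi_f/\partial p_j=Q_i\,(w_j/W_i)\,\beta_j\,(\lambda_{fi}+1/\beta_j-p_j)$, which yields (3). All prices in (3) are nondecreasing in $\lambda_{fi}$, so the two price vectors are ordered componentwise. The second claim follows because the weight is strictly decreasing in each price. □

## 4 Existence of Equilibria

The maximization problems in (2) need not be unimodal, so we compare two actions at a time. Fix a nest and two actions $(y,g)$ and $(y',g')$ with $y<y'$. Multiplying $\phi_i(y',g';c,z)-\phi_i(y,g;c,z)$ by the positive number $(y'+c)^{1-\gamma_i}$, we obtain

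$$\Delta(c,z)=g'-g\Big(\frac{y'+c}{y+c}\Big)^{1-\gamma_i}-z\,\Big\{y'+c-(y+c)^{\gamma_i}(y'+c)^{1-\gamma_i}\Big\},\tag{4}$$

where the second term is zero if $g=0$. The sign of $\Delta(c,z)$ tells us which action is better.

**Lemma 3 (Single Crossing).** *For $c\ge0$ and $z\ge0$, the function $\Delta(c,z)$ is nondecreasing in $c$ and nonincreasing in $z$.*

*Proof.* The expression in braces is nonnegative because $y<y'$, so $\Delta$ is nonincreasing in $z$. The ratio $r=(y'+c)/(y+c)$ is decreasing in $c$ and $g\ge0$, so $-g\,r^{1-\gamma_i}$ is nondecreasing in $c$. For $c>0$, the derivative of the expression in braces with respect to $c$ is

$$1-\gamma_i\,r^{1-\gamma_i}-(1-\gamma_i)\,r^{-\gamma_i}.$$

By the weighted inequality of arithmetic and geometric means, this derivative is at most $1-r^{\gamma_i(1-\gamma_i)}\,r^{-\gamma_i(1-\gamma_i)}=0$. Since $z\ge0$ and the expression in braces is continuous at $c=0$, the result follows. □

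A rival that becomes more attractive affects firm $f$ in two ways. It raises $c_i$ in the nest where it acts, and it lowers the revenue $z$ that enters the problem of every nest. By Lemma 3, both effects favor the action with the larger weight.

To exploit this, let $\mathcal Y$ be the box of weight profiles $\boldsymbol y=(y_{fi})$ in which $y_{fi}$ lies between zero and the largest weight in $\mathcal A_{fi}$. A profile determines a vector $\boldsymbol c$ for each firm. We let $\underline B_{fi}(\boldsymbol y)$ and $\overline B_{fi}(\boldsymbol y)$ be the smallest and largest weights among the maximizers for nest $i$ in (2) at $z=Z_f(\boldsymbol c)$. These exist by compactness.

We use the fixed point theorem of Tarski (1955) in the following form. A nondecreasing map $B$ from a compact box into itself has a least fixed point, which is the least $\boldsymbol y$ with $B(\boldsymbol y)\le\boldsymbol y$. It also has a greatest fixed point, which is the greatest $\boldsymbol y$ with $B(\boldsymbol y)\ge\boldsymbol y$.

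**Theorem 4 (Existence).** *In every separable game, and in particular in both variants, the maps $\underline B$ and $\overline B$ are nondecreasing. There are equilibria with weight profiles $\underline{\boldsymbol y}$ and $\overline{\boldsymbol y}$ such that the weight profile $\boldsymbol y$ of any equilibrium satisfies $\underline{\boldsymbol y}\le\boldsymbol y\le\overline{\boldsymbol y}$. Among all equilibria, the former maximizes the revenue of every firm and the latter maximizes customer welfare. In the first variant, they respectively have the highest and lowest price for every product.*

*Proof.* Take profiles $\boldsymbol y^1\le\boldsymbol y^2$, a firm $f$ and a nest $i$. The corresponding rival weights satisfy $\boldsymbol c^1\le\boldsymbol c^2$. By Proposition 1, the optimal revenues satisfy $z^1\ge z^2\ge0$.

Suppose that $\underline B_{fi}(\boldsymbol y^2)<\underline B_{fi}(\boldsymbol y^1)$, and let $(y,g)$ and $(y',g')$ be maximizers with these respective weights. Since $y'$ is the smallest optimal weight at $\boldsymbol y^1$, we have $\Delta(c_i^1,z^1)>0$. Lemma 3 gives $\Delta(c_i^2,z^2)>0$, which contradicts the optimality of $(y,g)$ at $\boldsymbol y^2$.

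Similarly, suppose that $\overline B_{fi}(\boldsymbol y^2)<\overline B_{fi}(\boldsymbol y^1)$, and let $(y,g)$ and $(y',g')$ be maximizers with these weights. We have $\Delta(c^2_i,z^2)\ge\Delta(c_i^1,z^1)\ge0$, so $(y',g')$ is also optimal at $\boldsymbol y^2$. This contradicts the fact that $y$ is the largest optimal weight there. Thus, both maps are nondecreasing.

Let $\underline{\boldsymbol y}$ be the least fixed point of $\underline B$ and $\overline{\boldsymbol y}$ be the greatest fixed point of $\overline B$. By Proposition 1, the maximizers with these weights form equilibria. The weight profile of any equilibrium satisfies $\underline B(\boldsymbol y)\le\boldsymbol y\le\overline B(\boldsymbol y)$, so $\underline{\boldsymbol y}\le\boldsymbol y\le\overline{\boldsymbol y}$. In an equilibrium, firm $f$ earns $Z_f(\boldsymbol c)$, which is nonincreasing in the weights, whereas $H$ is increasing in the weights. The claim about prices follows from Lemma 2. □

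We refer to these two equilibria as the *least* and *greatest* equilibria. The next proposition describes how they react to a ceiling. Its proof is in Appendix A.1.

**Proposition 5 (Lowering the Ceilings).** *In the first variant, suppose that we lower any of the ceilings, keeping them positive and at least as large as the floors. In both the least and greatest equilibria, the weight of every firm in every nest weakly increases, the revenue of every firm weakly decreases, and customer welfare weakly increases.*

## 5 Approximation Method

In this section, we replace each set $\mathcal A_{fi}$ by a small grid of actions. The game played on the grids is again separable, so Theorem 4 applies to it.

The second variant requires some care. The weight of a rival acts as a no purchase weight that stays in the nest when the firm withdraws, and Davis et al. (2014) show that the assortment problem with such weights is NP-hard. Therefore, we cannot rely on the nested by price bound assortments that suffice for a single seller. We use the trimming technique of Ibarra and Kim (1975) instead.

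### 5.1 Grid Construction

Fix $\rho>0$ and define

$$\sigma=\frac{\max_ju_jU_j}{\min_ju_jL_j},\qquad T=3+\frac{(n+1)\log(n\sigma)}{\log(1+\rho)}.$$

We count operations on real numbers, including exponentials and logarithms, at unit cost.

**Lemma 6 (Grid Construction).** *In either variant, for each $f$ and $i$, we can construct in $O(nT^2)$ operations a set $\mathcal G_{fi}\subset\mathcal A_{fi}$ of at most $T$ actions with the following property. For every $(y,g)\in\mathcal A_{fi}$, some $(\tilde y,\tilde g)\in\mathcal G_{fi}$ satisfies $\tilde y\le y$ and $\tilde g\ge g/(1+\rho)$.*

*Proof.* Let $(1+\delta)^{n+1}=1+\rho$ and $\hat l_j=\max\{l_j,\min\{u_j,1/\beta_j\}\}$. The *menu* of product $j$ consists of the prices $u_j-k\log(1+\delta)/\beta_j$, for $k=0,1,\dots$, that are at least $\hat l_j$. Since $\beta_j(u_j-l_j)=\log(U_j/L_j)\le\log\sigma$, the menu has at most $T$ prices.

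As a function of the price, $p_jw_j$ increases up to $1/\beta_j$ and decreases afterwards. Thus, raising a feasible price that is below $\hat l_j$ to $\hat l_j$ lowers $w_j$ and raises $p_jw_j$. Rounding a price in $[\hat l_j,u_j]$ up to the menu lowers $w_j$ and divides $p_jw_j$ by at most $1+\delta$. Moreover, every menu price satisfies $u_jL_j\le p_jw_j\le u_jU_j$.

We start with the list $\{(0,0)\}$ and process the products in $N_{fi}$ one at a time. For product $j$, we add $(w_j,p_jw_j)$ to each pair in the list for each menu price. In the second variant, we also retain the old pairs. We then group the pairs by $\lfloor\log g/\log(1+\delta)\rfloor$, with a separate group for $g=0$, and keep one pair of smallest weight from each group.

The positive values of $g$ differ by a factor of at most $n\sigma$, so there are at most $T$ groups and each product takes $O(T^2)$ operations. By induction, after $k$ products, any choice from their menus is matched by a listed pair whose weight is no larger and whose value of $g$ is smaller by a factor of at most $(1+\delta)^k$. Together with the rounding to the menus, this shows that the final list has the desired property. □

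### 5.2 Algorithm

Since $\phi_i$ is linear in $z$, the solution of (2) for the game on the grids is the optimal value of the linear program

$$\min\Big\{z:\ z\ge\sum_{i\in M}x_i,\ \ x_i\ge\phi_i(y,g;c_i,z)\ \ \forall\,(y,g)\in\mathcal G_{fi},\ i\in M\Big\}.\tag{5}$$

We use it in the following algorithm.

**Step 1.** Construct the grids in Lemma 6, storing the assortment and prices behind each action. Set $\boldsymbol y=\boldsymbol 0$.

**Step 2.** For each firm $f$, compute $\boldsymbol c$ from $\boldsymbol y$ and let $\hat z$ be the optimal value of (5). In each nest $i$, select an action of smallest weight among those that maximize $\phi_i(\cdot,\cdot\,;c_i,\hat z)$ over $\mathcal G_{fi}$.

**Step 3.** If the selected weights equal $\boldsymbol y$, then return the selected actions. Otherwise, replace $\boldsymbol y$ by the selected weights and go to Step 2.

**Theorem 7 (Approximate Equilibrium).** *In either variant, the algorithm returns a $(1+\rho)$-equilibrium after solving at most $K(KmT+1)$ linear programs, each with $m+1$ variables and at most $1+mT$ constraints.*

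*Proof.* Step 2 evaluates the map $\underline B$ of the game on the grids, which is nondecreasing by Theorem 4. We start from $\boldsymbol 0$, so the iterates are nondecreasing. After the first iteration, each of the $Km$ coordinates can increase at most $T-1$ times. Hence, Step 2 runs at most $KmT+1$ times, and the output is an exact equilibrium of the game on the grids.

Consider any deviation of firm $f$ in the original game, and replace its action in each nest by the grid action from Lemma 6. In (1), the denominator does not increase, and each term of the numerator is divided by at most $1+\rho$. The replacement earns no more than the returned actions, so the deviation earns at most $1+\rho$ times as much as they do. □

## 6 Price Floors and Uniqueness

In this section, we consider the first variant. We assume that each firm $f$ has all of its products in one nest and that these products share a price sensitivity $\beta_f$. Several firms may share a nest. This setting includes the multinomial logit model with arbitrary ownership, as well as the model in which each firm controls one nest.

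For $\lambda\ge0$, consider the prices that (3) assigns to firm $f$ when $\lambda_{fi}=\lambda$. We let $Y_f(\lambda)$ be their total weight and $P_f(\lambda)>0$ be their average, weighted by the preference weights. We also let $\tau_f(\lambda)=\lambda/P_f(\lambda)$.

Suppose that firm $f$ sells in nest $i$ and plays a best response. Its share of the nest is $s_f=y_{fi}/W_i$ and its revenue is $Q_i\,s_f\,P_f(\lambda_{fi})$, so (3) becomes

$$\tau_f(\lambda_{fi})=s_f\,(1-\gamma_i+\gamma_iQ_i).\tag{6}$$

To differentiate $\tau_f$, we rescale prices so that $\beta_f=1$ and drop the subscript $f$. Let $\eta$ be the fraction of $Y$ that comes from the products whose prices move with $\lambda$, and let $h=P-\lambda$. The moving prices equal $\lambda+1$, so $Y'=-\eta Y$ and $(PY)'=-\lambda\eta Y$. It follows that $P'=\eta h$ and

$$\tau'(\lambda)=\frac{\lambda+h-\lambda\eta h}{P^2}=\frac1P-\eta\,\tau(1-\tau).\tag{7}$$

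At the finitely many kinks, these formulas hold for the one sided derivatives.

**Lemma 8 (Monotone Ratio).** *If $\beta_f\,l_j\le9$ for all products of firm $f$, then $\tau_f$ is nondecreasing on $[0,\infty)$.*

*Proof.* By (7), it is enough to show that $\lambda\eta h\le\lambda+h$ for $\lambda>0$. If $h<0$, then the left side is nonpositive and the right side is $P>0$. If $0\le h\le1$, then the left side is at most $\lambda$. So we assume that $h>1$, and we must show that $\eta-1/h\le1/\lambda$.

Some price exceeds $\lambda+1$, and any such price is at its floor. Thus, $k=8-\lambda$ is positive and $h\le1+(1-\eta)k$. Solving for $\eta$, we obtain

$$\eta-\frac1h\ \le\ (h-1)\Big(\frac1h-\frac1k\Big)\ =\ 1+\frac1k-\Big(\frac hk+\frac1h\Big)\ \le\ \Big(1-\frac1{\sqrt k}\Big)^2.$$

If $k<1$, then the second expression is negative and we are done. Suppose that $k\ge1$. Since $\lambda+k=8$, the convexity of $x^{-1/2}$ gives $\lambda^{-1/2}+k^{-1/2}\ge2\cdot4^{-1/2}=1$. Therefore, the last expression above is at most $1/\lambda$. □

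The inequalities in this proof are all tight at $\lambda=4$, $h=2$ and $\eta=3/4$. The next theorem shows that this point marks the exact boundary of uniqueness.

**Theorem 9 (Threshold for Uniqueness).** *Consider the first variant, where each firm $f$ sells in one nest with one price sensitivity $\beta_f$.*

*(a) If $\beta_f\,l_j\le9$ for every firm $f$ and each of its products $j$, then the equilibrium is unique, whatever the ceilings.*

*(b) For every $\Lambda>9$, there is an instance with two firms, two products for each firm and $\beta_f\,l_j\le\Lambda$ that has at least three equilibria, in none of which a ceiling binds.*

*Proof.* (a) By Theorem 4 and Lemma 2, it is enough to show that $\underline{\boldsymbol y}=\overline{\boldsymbol y}$. Suppose not. We use unmarked symbols for the least equilibrium and bars for the greatest one. We have $\overline H>H$. Since $\sum_iQ_i=1-1/H$, some nest $i$ has $\overline Q_i>Q_i$, and hence $\overline W_i>W_i$.

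Take any firm $f$ in this nest. If $\overline y_{fi}=y_{fi}$, then $\overline s_f<s_f$ because $\overline W_i>W_i$. If $\overline y_{fi}>y_{fi}$, then $\overline\lambda_{fi}<\lambda_{fi}$, so Lemma 8 and (6) give

$$\overline s_f\,(1-\gamma_i+\gamma_i\overline Q_i)\le s_f\,(1-\gamma_i+\gamma_iQ_i),$$

and again $\overline s_f<s_f$. Thus, every firm in nest $i$ has a strictly smaller share in the greatest equilibrium, and the no purchase share $w_{i0}/W_i$ is no larger. This is impossible, since the shares add up to one in both equilibria.

(b) We may assume that $\Lambda\le10$. Two identical firms each control one nest, with $\gamma_i=2/3$ and $w_{i0}=0$. Each firm has two products with price sensitivity one and price ranges $[0,20]$ and $[\Lambda,20]$.

We first show that (6) is sufficient for a best response. Fix the weight of the rival, and let $Q(\lambda)$ be the probability of the firm's nest when it uses the prices for $\lambda$. Condition (6) says that $D(\lambda)=\tau(\lambda)-\frac13-\frac23Q(\lambda)$ vanishes. We have $Q'=-\frac23\eta\,Q(1-Q)$. At a zero of $D$, we also have $\frac23Q=\tau-\frac13$ and $\frac23(1-Q)=1-\tau$. Using (7), the one sided derivatives at such a zero are

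$$D'=\frac1P-\eta\,\tau(1-\tau)+\eta\Big(\tau-\frac13\Big)(1-\tau)=\frac{1-\eta h/3}{P}.$$

No floor exceeds 10, so $h\le\eta+10(1-\eta)$ and $\eta h\le\eta(10-9\eta)\le25/9<3$. Thus, $D'>0$ at every zero, and $D$ has at most one zero on $[0,\infty)$. A best response exists and satisfies (6), so any zero of $D$ gives the best response.

Next, we choose the difference between the two intercepts $\alpha_j$ so that, at $\lambda=4$, the first product carries the fraction $\eta=(\Lambda-6)/(\Lambda-5)$ of the weight. This fraction exceeds $3/4$. We obtain $P(4)=6$ and $\tau(4)=2/3$, and (7) gives $\tau'(4)=(6-8\eta)/36<0$. Hence, there are points $0<\lambda_1<4<\lambda_2<9$ with $\tau(\lambda_1)>2/3>\tau(\lambda_2)$. We also have $\tau(0)=0$ and $\tau(9)=9/10$.

It is an equilibrium for both firms to use the prices for $\lambda$ whenever

$$\tau(\lambda)-\frac13-\frac23\cdot\frac{Y(\lambda)^{2/3}}{1+2\,Y(\lambda)^{2/3}}=0.$$

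Adding a common constant to all intercepts leaves $\tau$ unchanged, and the left side tends to $\tau(\lambda)-2/3$ as this constant grows. For a large enough constant, the left side alternates in sign at $0,\lambda_1,\lambda_2,9$, so it has three zeros in $(0,9)$. The corresponding equilibria have different prices $\lambda+1$ for the first product, and no price exceeds 10. □

## 7 Nested Logit Model with Three Levels

In this section, we show that Theorem 4 fails when the nests are divided into subnests, as in Li et al. (2015). We set all dissimilarity parameters to $1/2$. The weight $V_k$ of subnest $k$ is the square root of the total weight of its products, and the weight of a nest is the square root of the total weight of its subnests. We let $H$ be one plus the total weight of the nests. If product $j$ lies in subnest $k$, and the weights of the subnests in its nest add up to $V$, then its purchase probability is

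$$q_j=\frac{w_j}{H\,V_k\sqrt V}.\tag{8}$$

We set $q_j=0$ when $w_j=0$. Since $q_j\le w_j^{1/4}$, these probabilities are continuous in the weights.

We use the instance below, where $\epsilon\in(0,1)$. All products have price sensitivity $\beta$, and the intercepts are chosen so that $w_j=U_j\exp(-\beta(p_j-l_j))$.

| Product | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Firm | 1 | 1 | 1 | 1 | 2 | 2 | 3 |
| Nest | 1 | 1 | 1 | 2 | 1 | 3 | 1 |
| Subnest | A | A | B | D | B | E | C |
| Floor $l_j$ | 49 | 21 | 19 | 49 | $1/\epsilon$ | 1 | 1 |
| Weight $U_j$ at the floor | 1 | 195 | 1 | 1 | $\epsilon$ | $1/256$ | 4 |

When $\beta$ is large, a firm can give a product almost any weight in $[0,U_j]$ while charging nearly its floor. Accordingly, we let $\Gamma_\epsilon$ be the game in which the firms choose weights $w_j\in[0,U_j]$ and each product sells at the fixed price $l_j$.

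We first consider the problem of firm 1 in this game when $w_1=w_4=1$, $w_7=4$ and product 5 is absent. Its remaining decisions are $V_A=\sqrt{1+w_2}\in[1,14]$ and $V_B=\sqrt{w_3}\in[0,1]$. Letting $t=w_6^{1/4}\in[0,1/4]$, its revenue is

$$\frac{49+G/\sqrt V}{2+t+\sqrt V},\qquad\text{where }\ G=21V_A+\frac{28}{V_A}+19V_B,\quad V=2+V_A+V_B.\tag{9}$$

The next lemma, proved in Appendix A.2, shows that monotonicity breaks down. As the competing weight $t$ grows, firm 1 expands in subnest A but withdraws from subnest B.

**Lemma 10 (Switching between Subnests).** *For each $t\in[0,1/4]$, every maximizer $(V_A,V_B)$ of (9) is either $(1,1)$ or $(14,0)$. The unique maximizer is $(1,1)$ at $t=0$ and $(14,0)$ at $t=1/4$.*

Firm 2 sells in subnest B and benefits from this withdrawal. It then lowers $t$, which creates a cycle.

**Theorem 11 (Nonexistence with Three Levels).** *There is an $\epsilon\in(0,1)$ such that, for all large enough $\beta$, the instance above has no equilibrium in either variant. This holds without ceilings, and also with any ceilings that satisfy $u_j\ge l_j+1$.*

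*Proof.* We first show that $\Gamma_\epsilon$ has no equilibrium for some $\epsilon$. By (8), raising the weight of one product weakly lowers every other purchase probability and strictly lowers the no purchase probability $1/H$. The product therefore gains more probability than all other products lose. It follows that a firm gives full weight to each of its highest priced products in any equilibrium of $\Gamma_\epsilon$. That is, $w_1=w_4=1$, $w_5=\epsilon$ and $w_7=4$.

Suppose that equilibria exist along a sequence $\epsilon\to0$. We pass to a subsequence along which $(w_2,w_3,w_6)$ converges. The revenue of firm 1 differs from (9) only in that $V_B=\sqrt{w_3+\epsilon}$ and the term $19V_B$ in $G$ becomes $19w_3/\sqrt{w_3+\epsilon}$. So this revenue converges uniformly to (9). The limit of $(V_A,V_B)$ thus maximizes (9) at the limit of $t$, and it is $(1,1)$ or $(14,0)$ by Lemma 10.

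The revenue of firm 2 is

$$\frac{\mu+t}{2+\sqrt V+t},\qquad\text{where }\ \mu=\frac1{V_B\sqrt V}.$$

It is strictly increasing in $t$ if $\mu<2+\sqrt V$ and strictly decreasing in $t$ if $\mu>2+\sqrt V$. There are two cases.

- If the limit is $(1,1)$, then $\mu\to1/2$, so eventually $t=1/4$. But $(1,1)$ is not a maximizer at $t=1/4$.
- If the limit is $(14,0)$, then $\mu\to\infty$, so eventually $t=0$. But $(14,0)$ is not a maximizer at $t=0$.

Both cases are contradictory, so we can fix an $\epsilon$ for which $\Gamma_\epsilon$ has no equilibrium.

We now return to the pricing game and use weights as strategies. In either variant, the feasible weights of product $j$ lie in $[0,U_j]$ and include $[U_je^{-\beta},U_j]$. The revenue from product $j$ exceeds its revenue in $\Gamma_\epsilon$ by

$$\frac{q_j\log(U_j/w_j)}{\beta}\le\frac{w_j^{1/4}\log(U_j/w_j)}{\beta}\le\frac{4\,U_j^{1/4}}{e\,\beta}.$$

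Thus, the revenues converge uniformly to the continuous revenues of $\Gamma_\epsilon$ as $\beta\to\infty$, and every deviation in $\Gamma_\epsilon$ is a limit of feasible deviations. If the pricing game had equilibria along a sequence $\beta\to\infty$, then any limit point of their weights would be an equilibrium of $\Gamma_\epsilon$, which is impossible. □

## 8 Conclusions

We showed that price bounds and assortment decisions never destroy equilibrium in the two level nested logit model with dissimilarity parameters in $(0,1]$, exclusive products and no sales below cost. The reason is that best responses are monotone in the weights that the firms place in the nests. This property also gave us extreme equilibria and an approximation method. For price competition among firms that each sell in one nest with one price sensitivity, we found the exact level of the floors up to which the equilibrium is guaranteed to be unique. With a third level, we showed that floors can eliminate all pure strategy equilibria.

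Several questions remain. We do not know the threshold for uniqueness when firms sell in several nests. Our existence proof does not cover constraints that link the nests, such as a limit on the total number of products of a firm. Finally, our algorithm bounds the gain from deviating, but it does not guarantee that its output is close to an exact equilibrium.

## A Appendix: Omitted Results

### A.1 Proof of Proposition 5

We use tildes for the game with the lower ceilings. Fix a firm $f$ and a nest $i$ with $N_{fi}\neq\emptyset$. Let $g(y)$ and $\tilde g(y)$ be the largest values of $\sum_jp_jw_j$ at total weight exactly $y$ in the two games. Only these values can appear in a best response. The domains of $g$ and $\tilde g$ are intervals with the same right endpoint, and the former contains the latter. On the smaller interval, $d=g-\tilde g$ is nonnegative.

We claim that $d$ is nonincreasing. Take $y<y'$ in the smaller interval, and let the weight vectors $\tilde{\boldsymbol w}$ and $\boldsymbol w'$ attain $\tilde g(y)$ and $g(y')$. We can choose $\delta_j\in[0,\max\{w'_j-\tilde w_j,0\}]$ with $\sum_j\delta_j=y'-y$. Then $\tilde{\boldsymbol w}+\boldsymbol\delta$ is feasible under the lower ceilings and has total weight $y'$. Likewise, $\boldsymbol w'-\boldsymbol\delta$ is feasible under the original ceilings and has total weight $y$. The quantity $p_jw_j=w_j(\alpha_j-\log w_j)/\beta_j$ is concave in $w_j$, so this exchange does not reduce the sum of the two objective values. Hence, $\tilde g(y')+g(y)\ge\tilde g(y)+g(y')$, which is the claim.

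Now fix the rival weights, and let $z\ge\tilde z$ be the optimal revenues of firm $f$ in the two games. For $y<y'$ in the smaller interval, let $\Delta$ and $\tilde\Delta$ be the expression (4) formed with $g$ and $\tilde g$. By Lemma 3 and the claim,

$$\tilde\Delta(c_i,\tilde z)\ \ge\ \tilde\Delta(c_i,z)\ =\ \Delta(c_i,z)-d(y')+d(y)\Big(\frac{y'+c_i}{y+c_i}\Big)^{1-\gamma_i}\ \ge\ \Delta(c_i,z).$$

Suppose that the smallest optimal weight $y$ under the lower ceilings is below the smallest optimal weight $y'$ under the original ones. Both weights then lie in the smaller interval and $\Delta(c_i,z)>0$. So $\tilde\Delta(c_i,\tilde z)>0$, contradicting the optimality of $y$. For the largest optimal weights, the same argument with weak inequalities shows that $y'$ would be optimal under the lower ceilings, which is again a contradiction.

Therefore, lowering the ceilings weakly raises both $\underline B$ and $\overline B$ on the common box $\mathcal Y$. The new least fixed point satisfies $\underline B(\boldsymbol y)\le\boldsymbol y$ for the old map, so it lies above the old least fixed point. The old greatest fixed point satisfies $\overline B(\boldsymbol y)\ge\boldsymbol y$ for the new map, so it lies below the new greatest fixed point. In both cases, $H$ weakly increases. Each firm faces larger rival weights with fewer feasible prices, so its revenue weakly decreases by Proposition 1. □

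### A.2 Proof of Lemma 10

The values of (9) at $(1,1)$ and $(14,0)$ are $83/(4+t)$ and $123/(6+t)$. The first is strictly larger at $t=0$ and the second is strictly larger at $t=1/4$. Let $z$ be the larger of the two values, so that $19.5\le z\le21$. It remains to show that (9) is below $z$ at every other point.

Let $r=\sqrt V$ and $\psi=G/r-zr$. The value of (9) is below $z$ exactly when $\psi<z(2+t)-49$. At the two points above, $r$ equals 2 and 4, and $\psi$ equals $-6+2(20-z)$ and $-6+4(20-z)$. By the choice of $z$, the larger of these two numbers is $z(2+t)-49$. So it is enough to show that, at every other point,

$$\psi<-6+\max\{2(20-z),\ 4(20-z)\}.\tag{10}$$

Substituting $V_B=V-2-V_A$ into $G$, we obtain the identity

$$\psi=-6+(20-z)\,r-\frac Er,\qquad\text{where }\ E=\frac{2(V_A-1)(14-V_A)}{V_A}+(r-2)(r-4).$$

The first term of $E$ is nonnegative. We consider three cases.

*Case $r<2$.* We have $E/r\ge(2-r)(4-r)/r>2-r$. Since $z\le21$, we also have $(20-z)r\le2(20-z)+(2-r)$. Thus, (10) holds.

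*Case $r>4$.* We have $E/r\ge(r-4)(r-2)/r>(r-4)/2$. Since $z\ge19.5$, we also have $(20-z)r\le4(20-z)+(r-4)/2$. Thus, (10) holds.

*Case $2\le r\le4$.* Here, $(20-z)r$ is at most the maximum in (10), so it is enough to show that $E>0$. Since $0\le V_B\le1$, we have $0\le V-4\le V_A-1$ and $0\le16-V\le14-V_A$. Therefore,

$$(r-2)(4-r)=\frac{(V-4)(16-V)}{(r+2)(r+4)}\le\frac{(V_A-1)(14-V_A)}{24}.$$

Using $2/V_A\ge1/7$, we get $E\ge(\frac17-\frac1{24})(V_A-1)(14-V_A)$, which is positive unless $V_A\in\{1,14\}$. If $V_A=1$, then $V\ge4$ forces $V_B=1$. If $V_A=14$, then $V\le16$ forces $V_B=0$. These are the two points that we set aside, so (10) holds at every other point. □
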